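# Weisfeiler and Leman Find No Shortcut: Tight Vertex Bounds for Lifting, Rewiring, and Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph transformations let message passing match higher-order Weisfeiler-Leman tests, but the transformed graphs are large. We determine how many vertices are needed by deterministic pipelines of lifting, rewiring, pooling, and message passing. Each step inspects patterns of a fixed size, but the steps may be chosen adaptively and their number is unlimited. We measure a pipeline by the largest number of vertices it ever holds. For every fixed $k\ge2$, the optimal size for matching the $k$-dimensional folklore Weisfeiler-Leman test on $n$-vertex graphs is $\Theta(n^{\lceil k/2\rceil})$. The same holds for $\delta$-$k$-WL, its local variants, and subgraph methods that mark $k-1$ vertices. If features may be stored on $j$-tuples for a fixed $j\geq 2$, the optimum is $\Theta(n^{\lceil k/j\rceil})$. Thus, no such pipeline asymptotically improves on the vertex count of the classical tuple encoding. The lower bound holds for unlabelled graphs with at most $2n$ edges. It also holds for labelled graphs of maximum degree three, provided that $k$ is even or $j\ge3$.

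**Keywords:** Graph Neural Networks · Weisfeiler Leman · Graph Transformations · Lower Bounds.

## 1 Introduction

Message passing graph neural networks are at most as expressive as the Weisfeiler-Leman test (WL) [12, 20]. Jogl, Thiessen, and Gärtner [9] showed that several stronger methods can be replaced by a graph transformation followed by WL. For higher-order methods this is expensive: their transformations for $\delta$-$k$-WL and its local variant create a vertex for each of the $n^k$ tuples.

They also ask how far graph transformations can go, and point out an obstacle to answering this. A transformation may run any algorithm and write the result on a single vertex. A meaningful answer must therefore account for how the transformed graph is built. We do this by composing transformations from three operations of graph learning: *lifting* tuples to new vertices, *rewiring*, and *pooling*. Message passing is a special case of rewiring. We allow any number of steps, let each step depend on the results so far, and charge only for the largest number of vertices.

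There is good reason to hope for large savings in this model. A pipeline can lift only those tuples that matter, pool redundant vertices, and reuse the space. This is the idea behind Deep Weisfeiler Leman [8]. It distinguishes the Cai-Fürer-Immerman (CFI) graphs [4] within one fixed polynomial bound, although they require WL of unbounded dimension. Hence the strictness of the WL hierarchy does not tell us the cost of reaching its $k$-th level. We determine this cost up to a constant factor.

**Contributions.** We introduce *transformation pipelines* (Section 4), whose *order* $j$ is the length of the tuples that carry features. Order two corresponds to graphs with vertex and edge features. The classical tuple encoding matches $k$-dimensional folklore WL with $n^{\lceil k/j\rceil}$ vertices. Our main result (Section 5) is that $\Omega(n^{\lceil k/j\rceil})$ vertices are necessary, for all fixed $k,j\ge2$ and every fixed pattern size. This holds on sparse unlabelled graphs, and even if we only want to match WL with $k-1$ marked vertices. In Section 6 we extend the bound to labelled graphs of maximum degree three, for $k$ even or $j\ge3$. Our bounds are tight for vertices. We do not determine the optimal number of edges.

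## 2 Related Work

We start with graph transformations. Replacing modified message passing by a transformation was proposed by Jogl et al. [9] and Veličković [19], and later developed into a general theory of simulation [10]. These works fix the transformation before messages are passed. Simulating higher-order WL on a graph of tuples is classical, see Otto [15] and the discussion in [8]. We claim no novelty for our upper bound.

Next we consider adaptive models. Our pipelines are modelled on Deep Weisfeiler Leman of Grohe, Schweitzer, and Wiebking [8], whose polynomial-time version is equivalent to Choiceless Polynomial Time (CPT) [3]. The closest work to ours is the recent proof by OpenAI [14] that CPT does not capture polynomial time. It equips CFI-like structures with Heisenberg symmetries, whose commutators force objects with small orbits to have small supports. Sheshadri [18] obtains supports of constant size, treats stronger logics and cubic graphs, and proves size bounds of the form $2^{n^{\Omega(1)}}$. These are superpolynomial bounds for instances whose base graphs grow with $n$. They do not give the exponent for a fixed level of the WL hierarchy.

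We take the use of commutators from [14]. The idea of tracking small supporting subspaces along a computation is due to Rossman [17], building on [3]. Turning small supports into indistinguishability follows [3, 6, 14]. Our new ingredient is a CFI construction over a tensor product of codes, for which the relation between orbit size and support loses nothing in the exponent.

Finally, Curticapean et al. [5] prove that deciding equivalence under $k$-dimensional folklore WL is impossible in time $O(n^{k-1-\varepsilon})$ on multitape Turing machines, for $k\ge3$. They also use codes to present large parity systems in small graphs. Their bound concerns computing exactly this equivalence. It does not apply to methods that are only required to be *at least as* expressive. Indeed, graphs of maximum degree three have polynomial-time canonical forms [1], so our bound for these graphs needs a restricted model.

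## 3 Background

Graphs are finite, simple, and undirected, and may have vertex labels. We write $[k]=\{1,\dots,k\}$ and use $\{\!\{\cdot\}\!\}$ for multisets. We write $\mathcal A\sqsubseteq\mathcal B$, and call $\mathcal B$ *at least as expressive* as $\mathcal A$, if $\mathcal B$ separates all pairs of graphs that $\mathcal A$ separates.

The following tests colour $k$-tuples of vertices. They start from the isomorphism type of a tuple, which records its labels, equalities, and adjacencies. They distinguish two graphs if the colour histograms differ in some iteration. Let $\bar x[i/w]$ be $\bar x$ with its $i$-th entry replaced by $w$. The *folklore test* $k$-FWL refines the colour $\chi(\bar x)$ by
$$\{\!\{(\text{isomorphism type of }(\bar x,w),\ \chi(\bar x[1/w]),\dots,\chi(\bar x[k/w]))\mid w\in V(G)\}\!\}.$$
The test $\delta$-$k$-WL [11] uses a separate multiset for each position $i$ and records whether $w$ is adjacent to $x_i$. Its local variant $\delta$-$k$-LWL only uses neighbours $w$ of $x_i$. The variant $\delta$-$k$-LWL$^+$ also counts how often their colours occur among all replacements.

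The *marking test* $k$-MWL creates one copy of $G$ for every $(k-1)$-tuple $\bar u$, adds the mark $i$ to the label of $u_i$ in this copy, and runs WL on the disjoint union. It is a basic subgraph method [2, 16]. Identify vertex $y$ of the copy $\bar u$ with the tuple $(\bar u,y)$. Then each update rule in the following chain determines the one before it, so
$$k\text{-MWL}\ \sqsubseteq\ \delta\text{-}k\text{-LWL}\ \sqsubseteq\ \delta\text{-}k\text{-LWL}^+\ \sqsubseteq\ \delta\text{-}k\text{-WL}\ \sqsubseteq\ k\text{-FWL}.\tag{1}$$
We prove the upper bound for the strongest of these tests and the lower bound for the weakest.

## 4 Transformation Pipelines

### 4.1 The Model

Let $j\ge2$. A *$j$-structure* $X$ is a finite set $V$ of vertices with a label $\ell(\bar x)$ for every $\bar x\in V^j$. A graph becomes a $j$-structure by labelling each tuple with its isomorphism type. The *type* $\operatorname{tp}(x_1,\dots,x_p)$ records the equalities between the entries and the labels $\ell(x_{i_1},\dots,x_{i_j})$ for all positions $i_1,\dots,i_j$. The *histogram* of $X$ is the multiset of its labels.

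**Definition 1 (Step).** *A step of width $d\ge j$ is one of the following operations.*

1. ***Rewiring** with an arbitrary function $\rho$ keeps $V$ and gives $\bar x$ the label $\rho(\{\!\{\operatorname{tp}(\bar x,\bar y)\mid\bar y\in V^d\}\!\})$.*
2. ***Lifting** with a finite set $\Theta$ of pairs of a tag and a type replaces $V$ by $\{(i,\bar x)\mid\bar x\in V^d,\ (i,\operatorname{tp}(\bar x))\in\Theta\}$. The label of $j$ new vertices consists of their tags and the type of their concatenation.*
3. ***Pooling** with a set $\Theta$ of types sets $x\sim y$ if $\operatorname{tp}(x,y)\in\Theta$. If $\sim$ is an equivalence relation, then $V$ is replaced by its classes, and $(Q_1,\dots,Q_j)$ gets the label $\{\!\{\ell(\bar x)\mid\bar x\in Q_1\times\dots\times Q_j\}\!\}$. Otherwise nothing changes.*

**Definition 2 (Pipeline).** *A pipeline of order $j$ and width $d$ starts from the input graph as a $j$-structure. It repeatedly stops or applies a step of width $d$, chosen by an arbitrary function of the histograms seen so far. It distinguishes two graphs if their sequences of histograms differ. Its size is the supremum, as a function of $n$, of the number of vertices of any structure in a run on a graph with at most $n$ vertices.*

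There is no bound on the number of steps or the length of labels, and the choice of steps need not be computable. The width is any constant and may be much larger than $k$.

For $j=2$, vertex features are the labels of pairs $(x,x)$, and a message passing layer is a rewiring. An iteration of $j$-FWL is also a rewiring. Repeated rewiring computes distances and connected components. Lifting can keep, delete, and copy vertices by using constant tuples. The $\delta$-$k$ graph transformations of [9] are a lifting followed by a rewiring. Their cellular ring encoding with bounded ring size lifts the tuples that list a cell, pools the listings of the same cell, and rewires. Their subgraph bag encoding with ego-networks lifts nearby pairs and rewires.

### 4.2 Tuple Encoding

**Proposition 1.** *For all $k,j\ge2$, some pipeline of order $j$, width $\max(j,k+1)$, and size $n^{\lceil k/j\rceil}$ is at least as expressive as $k$-FWL.*

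*Proof.* Let $s=\lceil k/j\rceil$. Lift all $s$-tuples, padded to length $d$ by repeating the last entry. A $j$-tuple $\bar x$ of new vertices lists $js\ge k$ old vertices. Call the first $k$ of them its *head*. We let the label of $\bar x$ store the isomorphism type of all $js$ old vertices and the current $k$-FWL colour of the head.

For an old vertex $w$, let $y_0=(w,\dots,w)$. For $i\in[k]$, obtain $y_i$ from the entry of $\bar x$ that contains position $i$ of the head by writing $w$ in this position. The type $\operatorname{tp}(\bar x,\bar y)$ reveals whether $\bar y$ is the padded list $(y_0,\dots,y_k)$ for some $w$. If so, it also reveals the contribution of $w$ to the $k$-FWL update. Hence one rewiring performs one iteration. Every $k$-tuple is the head of exactly $n^{js-k}$ tuples, so the histograms determine those of $k$-FWL. □

## 5 The Lower Bound

Tuple encoding is not adaptive, never pools, and ignores sparsity. We show that none of this costs more than a constant factor in the number of vertices.

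**Theorem 1.** *Fix $k,j\ge2$ and $d\ge j$. Every pipeline of order $j$ and width $d$ that is at least as expressive as $k$-MWL has size $\Omega(n^{\lceil k/j\rceil})$. This holds even if the inputs are restricted to unlabelled graphs with at most twice as many edges as vertices. The implied constant depends only on $k$, $j$, and $d$.*

Throughout, let $s=\lceil k/j\rceil$, so that
$$j(s-1)<k.\tag{2}$$
The input counts towards the size, so the case $s=1$ is trivial. We assume $s\ge2$.

### 5.1 Graphs from Product Codes

Let $b=ks$ and $M=s2^k+2db$, and let $q$ be the smallest power of two with $q\ge M$. Let $C\subseteq\mathbb F_q^k$ and $D\subseteq\mathbb F_q^M$ be Reed-Solomon codes of dimension $s$. Their words are the evaluations of polynomials of degree less than $s$ at distinct points. Thus, a nonzero word has at most $s-1$ zeros. We use three spaces of $k\times M$ matrices:

- $T_0=C\otimes D$, the matrices with all columns in $C$ and all rows in $D$. It has dimension $s^2$.
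- $\Phi=C^\perp\otimes D^\perp$, defined in the same way from the dual codes.
- $Z$, the matrices over $\mathbb F_2$ in which all rows and columns sum to zero.

Let $\operatorname{Tr}\colon\mathbb F_q\to\mathbb F_2$ be the trace. For $\varphi\in\Phi$ and $t\in T_0$ define
$$\langle\varphi,t\rangle=\big(\operatorname{Tr}(\varphi_{vc}t_{vc})\big)_{v\in[k],\,c\in[M]}.$$
This matrix lies in $Z$, because corresponding rows and columns of $\varphi$ and $t$ are orthogonal.

The only growing parameter is an integer $e\ge2ds^4$. Let $U=\mathbb F_q^e$, with dual space $U^*$. Let $T$ consist of the $k\times M$ matrices $a$ with entries in $U$ such that $f(a)\in T_0$ for all $f\in U^*$, where $f$ is applied entrywise. Then $T\cong\operatorname{Hom}(U^*,T_0)$ and $|T|=q^{s^2e}$. A *configuration* is a pair $(a,\beta)\in T\times Z$.

**Definition 3 (Product Code Graphs).** *The base graph $F$ has a node for every row $v$, every column $c$, and every cell $(v,c)$. Each cell is adjacent to its row and its column. The view of a node on a configuration is the restriction of $a$ and $\beta$ to that row, column, or cell.*

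*The graph $G$ has one vertex for every node and every possible view of that node, labelled by the node. Two vertices are adjacent if their nodes are adjacent and their views come from a common configuration.*

*The graph $H$ differs from $G$ only between row $1$ and cell $(1,1)$. There, the row view $(a_{1\cdot},\beta_{1\cdot})$ is joined to the cell view $(a_{11},\beta_{11}+1)$ instead of $(a_{11},\beta_{11})$.*

Both graphs have $O(q^{se})$ vertices, whereas $|T|=(q^{se})^s$.

**Lemma 1.** *$k$-MWL distinguishes $G$ and $H$.*

*Proof.* Call a label-preserving homomorphism from $F$ a *solution*. Every configuration gives a solution in $G$. A solution in $H$ would give one binary matrix through its row views and another through its column views. Both have an even number of ones, but they differ exactly in cell $(1,1)$. So $H$ has no solution.

For each $v\ge2$, split the row node $v$ of $F$ into $M$ leaves, each with the original label and the mark $v-1$. The result is a labelled tree. It maps homomorphically into a marked copy of a graph if and only if the marked vertices are the images of rows $2,\dots,k$ in a solution. WL determines whether a given labelled tree maps into a graph [7]. □

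### 5.2 Free Blocks

Consider the following permutations of the configurations:

| Name | Parameters | Image of $(a,\beta)$ |
|---|---|---|
| translation | $t\in T$ | $(a+t,\beta)$ |
| flip | $z\in Z$ | $(a,\beta+z)$ |
| shear | $\varphi\in\Phi,\ f\in U^*$ | $(a,\beta+\langle\varphi,f(a)\rangle)$ |
| linear map | $g\in\mathrm{GL}(U)$ | $(g(a),\beta)$ |

Each of them acts cell by cell. Hence the group $\Gamma$ that they generate acts on $G$ by automorphisms. It then acts by automorphisms on every structure in a run on $G$: entrywise after a lifting, and on classes after a pooling. A direct calculation shows that
$$\text{the commutator of the shear }(\varphi,f)\text{ and the translation }t\text{ is the flip }\langle\varphi,f(t)\rangle.\tag{3}$$

Write $\mathbf e_i$ for unit vectors over $\mathbb F_2$. For rows $v,w$ and columns $c,r$ define the *rectangle*
$$[v,w;c,r]=(\mathbf e_v+\mathbf e_w)(\mathbf e_c+\mathbf e_r)^{\mathsf T}\in Z.$$

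**Definition 4 (Free Block).** *Let $Z$ act on a set containing $x$. A free block for $x$ is a pair of sets $A\subseteq[k]$ and $B\subseteq[M]$ with $|A|\ge k-s+1$ and $|B|\ge M-b$, such that $[v,w;c,r]$ fixes $x$ for all $v,w\in A$ and $c,r\in B$.*

**Lemma 2.** *Suppose that all structures in a run of width $d$ on $G$ have fewer than $q^{s^2e-s^4}$ vertices. Then every vertex of every structure in this run has a free block.*

*Proof Sketch.* (Full proof in Appendix A.) By induction on the steps, every vertex is fixed by all shears whose functional $f$ lies in some subspace of codimension at most $s^2$. Since its orbit is small, the vertex is also fixed by many translations. By (3), it is fixed by all flips $\langle\varphi,t_0\rangle$ for some nonzero $t_0\in T_0$. The distance of the codes implies that these flips contain all rectangles of a free block. □

**Lemma 3.** *Suppose that every vertex of every structure in the run of a pipeline of order $j$ and width $d$ on $G$ has a free block. Then the pipeline does not distinguish $G$ and $H$.*

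*Proof Sketch.* (Full proof in Appendix B.) By (2), the free blocks of any $j$ vertices have a row in common. Along this row, the parity defect of $H$ can be moved between columns without affecting these vertices. We use this to define a twisted copy of every structure in the run. Twisting preserves histograms, commutes with all steps, and turns $G$ into $H$. □

*Proof of Theorem 1.* Number the nodes of $F$. Obtain $G^+$ and $H^+$ by attaching $M+i$ leaves to every vertex with the $i$-th label and then erasing all labels. The graphs $G$ and $H$ have at most $M$ times as many edges as vertices. So $G^+$ and $H^+$ have at most twice as many edges as vertices. They have at most $\kappa q^{se}$ vertices, where $\kappa$ does not depend on $e$. WL recovers the erased labels by counting adjacent leaves. Hence the proof of Lemma 1 shows that $k$-MWL distinguishes $G^+$ and $H^+$.

One lifting and one rewiring turn $G$ into $G^+$ and $H$ into $H^+$. A pipeline that distinguishes $G^+$ and $H^+$ thus yields one that distinguishes $G$ and $H$, with the same maximum number of vertices. By Lemmas 2 and 3, this number is at least $q^{s^2e-s^4}$. For large $n$, take the largest $e$ with $\kappa q^{se}\le n$. Then $q^{se}>n/(\kappa q^s)$, and the size is $\Omega(n^s)$. □

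### 5.3 Consequences

Proposition 1 and Theorem 1 give the following.

**Corollary 1.** *Fix $k,j\ge2$ and $d\ge\max(j,k+1)$. For each test in (1), the optimal size of a pipeline of order $j$ and width $d$ that is at least as expressive as the test is $\Theta(n^{\lceil k/j\rceil})$.*

A $j$-structure on $N$ vertices has $N^j$ labels. So if labels are stored densely, a pipeline that matches one of these tests holds $\Omega(n^k)$ of them at some point, whatever its order. Taking $k=js$ also gives a strict hierarchy: some pipeline of order $j$ and size $n^s$ is not matched by any pipeline of order $j$, constant width, and size $o(n^s)$.

**Corollary 2.** *Fix $k\ge2$. Suppose that a Deep Weisfeiler Leman algorithm [8] has different internal runs on any two graphs that $k$-MWL distinguishes. Then it builds structures with $\Omega(n^{\lceil k/2\rceil})$ vertices on some graphs with at most $n$ vertices, regardless of its running time.*

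*Proof.* We simulate the algorithm by a pipeline of order and width two with the same vertex sets. The algorithm only sees the algebraic sketch of its structure. This is determined by the histograms of $2$-FWL, which we compute by rewiring. The operations `create` and `forget` are rewirings. Up to rewiring, `addPair` is a lifting and `contract` is a pooling by strongly connected components. □

## 6 Bounded Degree

The graphs of Section 5 are sparse, but their cell vertices have large degree. In applications such as molecules, all degrees are small. The bound persists in this setting.

**Theorem 2.** *Fix $k,j\ge2$ and $d\ge j$, where $k$ is even or $j\ge3$. Every pipeline of order $j$ and width $d$ that is at least as expressive as $k$-MWL on labelled graphs of maximum degree three has size $\Omega(n^{\lceil k/j\rceil})$ on these graphs.*

*Proof Sketch.* (Full proof in Appendix C.) We reduce the degree by forgetting views one bit at a time. This destroys the symmetry under $\mathrm{GL}(U)$ on which Lemma 2 relies. We therefore set $e=1$, let $q$ grow, and choose $C$ generically. A dimension count then gives free blocks from the size of an orbit alone. □

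## 7 Conclusion

We have determined, up to a constant factor, how many vertices a pipeline of fixed order and width needs to match higher-order WL. In the worst case, adaptivity, pooling, and unlimited depth do not reduce this number below that of tuple encoding, even on sparse graphs.

The result has limitations. It does not cover methods that break symmetry, such as random vertex features. For degree three, order two, and odd $k$, applying Theorem 2 to $k-1$ only gives $\Omega(n^{(k-1)/2})$. Most importantly, tuple encoding is dense. If vertices and edges are counted together, the optimal size for matching $\delta$-$k$-WL lies between our $\Omega(n^{\lceil k/2\rceil})$ and the $O(n^{k+1})$ of [9]. Closing this gap remains open.

## References

1. Babai, L., Luks, E.M.: Canonical labeling of graphs. In: STOC (1983)
2. Bevilacqua, B., Frasca, F., Lim, D., Srinivasan, B., Cai, C., Balamurugan, G., Bronstein, M., Maron, H.: Equivariant subgraph aggregation networks. In: ICLR (2022)
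3. Blass, A., Gurevich, Y., Shelah, S.: Choiceless polynomial time. Annals of Pure and Applied Logic **100** (1999)
4. Cai, J., Fürer, M., Immerman, N.: An optimal lower bound on the number of variables for graph identification. Combinatorica **12** (1992)
5. Curticapean, R., Liu, M., Neuen, D., Seppelt, T.: Lower bounds for the Weisfeiler-Leman algorithm via implicit parity systems. arXiv:2612.37711 (2026)
6. Dawar, A., Richerby, D., Rossman, B.: Choiceless polynomial time, counting and the Cai-Fürer-Immerman graphs. Annals of Pure and Applied Logic **152** (2008)
7. Dvořák, Z.: On recognizing graphs by numbers of homomorphisms. Journal of Graph Theory **64** (2010)
8. Grohe, M., Schweitzer, P., Wiebking, D.: Deep Weisfeiler Leman. In: SODA (2021)
9. Jogl, F., Thiessen, M., Gärtner, T.: Weisfeiler and Leman return with graph transformations. In: Workshop on Mining and Learning with Graphs (2022)
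10. Jogl, F., Thiessen, M., Gärtner, T.: Expressivity-preserving GNN simulation. In: NeurIPS (2023)
11. Morris, C., Rattan, G., Mutzel, P.: Weisfeiler and Leman go sparse: Towards scalable higher-order graph embeddings. In: NeurIPS (2020)
12. Morris, C., Ritzert, M., Fey, M., Hamilton, W., Lenssen, J., Rattan, G., Grohe, M.: Weisfeiler and Leman go neural: Higher-order graph neural networks. In: AAAI (2019)
13. Motwani, R., Raghavan, P.: Randomized Algorithms. Cambridge University Press (1995)
14. OpenAI: Choiceless polynomial time with counting does not capture polynomial time. Preprint, github.com/openai/math (2026)
15. Otto, M.: Bounded Variable Logics and Counting. Springer (1997)
16. Qian, C., Rattan, G., Geerts, F., Morris, C., Niepert, M.: Ordered subgraph aggregation networks. In: NeurIPS (2022)
17. Rossman, B.: Choiceless computation and symmetry. In: Fields of Logic and Computation (2010)
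18. Sheshadri, K.: A Lean-verified proof that CPT+WSC+Rank is a proper subset of PTIME. arXiv:2612.21673 (2026)
19. Veličković, P.: Message passing all the way up. In: ICLR Workshop on Geometrical and Topological Representation Learning (2022)
20. Xu, K., Hu, W., Leskovec, J., Jegelka, S.: How powerful are graph neural networks? In: ICLR (2019)

## A Proof for Free Blocks

Before proving Lemma 2, we establish two facts about the codes. We write $\odot$ for the entrywise product.

**Lemma 4.** *Let $t\in T_0$ and $\lambda\in\mathbb F_q^{k\times M}$ satisfy $\sum_{v,c}\lambda_{vc}\varphi_{vc}t_{vc}=0$ for all $\varphi\in\Phi$. If at least $s$ columns of $\lambda$ equal a vector $P$, then $(\lambda_{\cdot c}+P)\odot t_{\cdot c}\in C$ for every column $c$.*

*Proof.* Let $\gamma\in C^\perp$. Taking $\varphi=\gamma\eta^{\mathsf T}$ for all $\eta\in D^\perp$ shows that $(\sum_v\lambda_{vc}\gamma_vt_{vc})_c$ lies in $D$. The vector $(\sum_vP_v\gamma_vt_{vc})_c$ is a combination of rows of $t$, so it also lies in $D$. These two words agree in $s$ positions and are therefore equal. In characteristic two, this says that $(\lambda_{\cdot c}+P)\odot t_{\cdot c}$ is orthogonal to $\gamma$ for every $c$. □

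**Lemma 5.** *Let $t\in T_0$ be nonzero. If $x$ is fixed by the flips $\langle\varphi,t\rangle$ for all $\varphi\in\Phi$, then $x$ has a free block.*

*Proof.* Let $A$ be the set of nonzero rows of $t$. Some column of $t$ is a nonzero word of $C$, so $|A|\ge k-s+1$. Let $B$ be the set of columns whose support is exactly $A$. Every row in $A$ has at most $s-1$ zeros, so $|B|\ge M-b$.

The flips $\langle\varphi,t\rangle$ form a subspace of $\mathbb F_2^{k\times M}$. It suffices to show that every binary matrix $\lambda$ orthogonal to this subspace is orthogonal to the rectangles of $A\times B$. Such a $\lambda$ satisfies $\operatorname{Tr}(\sum\lambda_{vc}\varphi_{vc}t_{vc})=0$ for all $\varphi\in\Phi$. As $\Phi$ is closed under scalars and the trace is nonzero, the sum itself vanishes for all $\varphi$. Since $M\ge s2^k$, some $P\in\mathbb F_2^k$ occurs at least $s$ times as a column of $\lambda$.

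Let $c\in B$. By Lemma 4, the vector $y=(\lambda_{\cdot c}+P)\odot t_{\cdot c}$ lies in $C$, and so does $t_{\cdot c}+y$. The supports of these two words partition $A$. By (2) we have $2(k-s+1)>k$, so one of the words is zero. Thus, $\lambda_{\cdot c}+P$ is constant on $A$. It follows that $\lambda_{vc}+\lambda_{wc}=P_v+P_w$ for all $v,w\in A$ and $c\in B$. Hence $\lambda$ is orthogonal to all rectangles of $A\times B$. □

We now prove Lemma 2.

*Proof.* For $f\in U^*$, let $\Gamma_f\le\Gamma$ be generated by the shears $(\varphi,f)$ with $\varphi\in\Phi$ and the transvections $g_{u,f}\colon w\mapsto w+f(w)u$ with $u\in\ker f$. For a vertex $x$ of a structure in the run, define
$$S(x)=\{f\in U^*\mid\Gamma_f\text{ fixes }x\}.$$
For $g\in\mathrm{GL}(U)$ we have $g^{-1}\Gamma_fg=\Gamma_{f\circ g}$. Therefore
$$f\in S(gx)\iff f\circ g\in S(x).\tag{4}$$

First, we show that $S(x)$ is a subspace. The group $\Gamma_0$ is trivial and $\Gamma_{\alpha f}=\Gamma_f$ for $\alpha\ne0$, so $S(x)$ contains zero and is closed under scalars. Let $f,f'\in S(x)$ be linearly independent, and choose $u$ with $f(u)=0$ and $f'(u)=1$. Then $g_{u,f}$ fixes $x$. By (4), $f'+f=f'\circ g_{u,f}$ lies in $S(x)$.

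Next, we show by induction on the steps that $S(x)$ has codimension at most $s^2$ for every vertex $x$.

*Base case:* A vertex $x$ of $G$ is a view of some configuration $(a,\beta)$. If $f(a)=0$, then $\Gamma_f$ fixes this configuration. So $S(x)$ contains the kernel of the linear map $U^*\to T_0$, $f\mapsto f(a)$.

*Induction step:* Rewiring does not change the action. After pooling, a class is fixed by everything that fixes one of its members. After lifting, a new vertex $x=(i,\bar x)$ has $S(x)=S(x_1)\cap\dots\cap S(x_d)$, which has codimension $h\le ds^2$. By (4), every subspace of codimension $h$ equals $S(gx)$ for some $g$. There are at least $q^{h(e-h)}$ such subspaces, so the structure has at least that many vertices. If $h>s^2$, then $e\ge2ds^4$ gives
$$h(e-h)\ge(s^2+1)(e-ds^2)\ge s^2e,$$
which contradicts the bound on the number of vertices. This completes the induction.

Finally, let $x$ be any vertex. Its orbit under translations has fewer than $|T|/q^{s^4}$ elements, so more than $q^{s^4}$ translations fix $x$. The $t\in T$ with $f(t)=0$ for all $f\in S(x)$ correspond to linear maps $U^*/S(x)\to T_0$. There are at most $q^{s^4}$ of these. Hence some translation $t$ that fixes $x$ and some $f\in S(x)$ satisfy $f(t)\ne0$. By (3), $x$ is fixed by $\langle\varphi,f(t)\rangle$ for all $\varphi\in\Phi$. Lemma 5 gives a free block. □

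## B Proof for Twisting

We prove Lemma 3. Apart from the final identification of $H$, we only use (2) and $M>2db$. Call a $j$-structure $X$ *tame* if $Z$ acts on it by automorphisms and every vertex has a free block. As $Z$ is abelian, all vertices of a $Z$-orbit have the same free blocks.

### B.1 The Twisted Structure

Let $X$ be tame, and write $z_{v,r}=[1,v;1,r]$. A *thread* is a tuple $\xi=(x,v,A,B)$, where $(A,B)$ is a free block for the vertex $x$ and $v\in A$. Its *value* at column $r$ is $\xi(r)=z_{v,r}\,x$. A column is *good* for a list of threads if it lies in all of their sets $B$. Since $M>2db$, any $2d$ threads have a good column.

**Lemma 6.** *Let $p\le j$, and let $r,r'$ be good for $\xi_1,\dots,\xi_p$. Then some $z\in Z$ satisfies $\xi_i(r')=z\,\xi_i(r)$ for all $i$.*

*Proof.* Write $\xi_i=(x_i,v_i,A_i,B_i)$. Each $A_i$ misses at most $s-1$ rows. By (2), some row $w$ lies in all $A_i$. Now
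$$z_{v_i,r}+z_{v_i,r'}=[1,w;r,r']+[w,v_i;r,r'].$$
The last rectangle fixes the $Z$-orbit of $x_i$ pointwise. So we can take $z=[1,w;r,r']$. □

Call two threads *equivalent* if their values agree at a good column. By Lemma 6, they then agree at all good columns. This relation is transitive, because any three threads have a good column.

The *twist* $\widetilde X$ has the equivalence classes $[\xi]$ as vertices. The label of $([\xi_1],\dots,[\xi_j])$ is $\ell(\xi_1(r),\dots,\xi_j(r))$ for a good column $r$. By Lemma 6, it does not depend on $r$. It does not depend on the representatives either, because any $2j$ threads have a good column. A type consists of equalities and labels of $j$-tuples. Hence for any list of threads and any column $r$ that is good for it,
$$\operatorname{tp}([\xi_1],\dots,[\xi_p])=\operatorname{tp}(\xi_1(r),\dots,\xi_p(r)).\tag{5}$$

Equivalent threads take their values in the same $Z$-orbit. For an orbit $O$, let $\widetilde O$ be the set of classes with values in $O$.

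**Lemma 7.** *Let $(A,B)$ be a free block for the vertices of $O$ and let $v\in A$. The threads $(x,v,A,B)$ with $x\in O$ represent every element of $\widetilde O$ exactly once.*

*Proof.* At each column, the values of these threads run through $O$ exactly once. So any thread with values in $O$ agrees with exactly one of them at a good column. □

**Lemma 8.** *Let $0\le p\le j$ and $p+p'\le2d$. If $r$ is good for $\bar\xi=(\xi_1,\dots,\xi_p)$, then*
$$\{\!\{\operatorname{tp}([\bar\xi],\bar\eta)\mid\bar\eta\in V(\widetilde X)^{p'}\}\!\}=\{\!\{\operatorname{tp}(\bar\xi(r),\bar y)\mid\bar y\in V(X)^{p'}\}\!\}.$$
*In particular, $X$ and $\widetilde X$ have the same histogram.*

*Proof.* Fix orbits $O_1,\dots,O_{p'}$ and represent each $\widetilde O_i$ as in Lemma 7. Choose a column $r'$ that is good for $\bar\xi$ and lies in the $p'$ chosen sets $B$. Evaluation at $r'$ is a bijection $\prod\widetilde O_i\to\prod O_i$. By Lemma 6, some $z\in Z$ maps $\bar\xi(r')$ to $\bar\xi(r)$. Then $\bar\eta\mapsto z\,\bar\eta(r')$ is also such a bijection. By (5), and since $z$ is an automorphism,
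$$\operatorname{tp}([\bar\xi],\bar\eta)=\operatorname{tp}(\bar\xi(r'),\bar\eta(r'))=\operatorname{tp}(\bar\xi(r),z\,\bar\eta(r')).$$
Summing over all choices of orbits proves the identity. The case $p=0$, $p'=j$ gives the histograms. □

### B.2 Twisting Commutes with Steps

**Lemma 9.** *Suppose that a step of width $d$ turns $X$ into $X'$, and that both are tame, where $X'$ carries the induced action. Then the same step turns $\widetilde X$ into a structure isomorphic to $\widetilde{X'}$.*

*Proof. Rewiring:* The structures $X$ and $X'$ have the same threads. By Lemma 8, the function $\rho$ receives the same argument for $[\bar\xi]$ in $\widetilde X$ as for $\bar\xi(r)$ in $X$, where $r$ is good.

*Lifting:* A free block for $(i,\bar x)$ is a free block for each entry of $\bar x$. So we can map a thread $((i,\bar x),v,A,B)$ of $X'$ to
$$\big(i,\ [(x_1,v,A,B)],\dots,[(x_d,v,A,B)]\big).$$
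Evaluate at good columns and use (5). This shows that the image is a vertex of the lifting of $\widetilde X$, that two threads have the same image exactly if they are equivalent, and that labels are preserved.

It remains to show surjectivity. Let $(i,\bar\eta)$ be a vertex of the lifting of $\widetilde X$. Choose representatives and a good column $r$. By (5), $(i,\bar\eta(r))$ is a vertex of $X'$, so it has a free block $(A,B)$. This is a free block for the orbit of every $\eta_m(r)$. Fix $v\in A$. By Lemma 7, we can write $\eta_m=[(x_m,v,A,B)]$ for all $m\in[d]$. For $r'\in B$, equation (5) gives $\operatorname{tp}(\bar\eta)=\operatorname{tp}(z_{v,r'}\bar x)=\operatorname{tp}(\bar x)$. Hence $((i,\bar x),v,A,B)$ is a thread of $X'$, and its image is $(i,\bar\eta)$.

*Pooling:* By Lemma 8, the same types of triples occur in $X$ and $\widetilde X$. So $\sim$ is an equivalence relation in both or in neither. In the latter case there is nothing to prove.

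Otherwise, let $\pi\colon V(X)\to V(X')$ be the quotient map. It commutes with $Z$, so it sends a thread $\xi=(x,v,A,B)$ to a thread $\pi\xi=(\pi x,v,A,B)$. Every orbit of $X'$ is the image of an orbit of $X$. By Lemma 7, every vertex of $\widetilde{X'}$ thus has the form $[\pi\xi]$. For a good column $r$, equation (5) gives
$$[\pi\xi]=[\pi\xi']\iff\xi(r)\sim\xi'(r)\iff[\xi]\sim[\xi'].$$
This identifies the vertices of $\widetilde{X'}$ with the $\sim$-classes of $\widetilde X$.

After pooling, the classes of $[\xi_1],\dots,[\xi_j]$ are labelled by the multiset of labels of all $\bar\eta$ with $\eta_i\sim[\xi_i]$ for all $i$. By Lemma 8, this is the multiset of labels of all $\bar y$ with $y_i\sim\xi_i(r)$ for all $i$, where $r$ is good. The latter is the label of $([\pi\xi_1],\dots,[\pi\xi_j])$ in $\widetilde{X'}$. □

### B.3 Proof of Lemma 3

First, we show that $\widetilde G\cong H$. The vertices of row $v$ have the free block $([k]\setminus\{v\},[M])$, since $s\ge2$. The vertices of column $c$ and of its cells have the free block $([k],[M]\setminus\{c\})$. Apply Lemma 7 with these blocks, choosing $v=2$ for the vertices of row $1$ and $v=1$ for all other vertices. This identifies $V(\widetilde G)$ with $V(G)$.

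As $z_{1,r}=0$, the threads of all other vertices are constant. The threads of row $1$ are all moved by the same automorphism $z_{2,r}$. So adjacency can only change between row $1$ and a cell $(1,c)$. We evaluate it at a column $r\ne c$. The entry of $z_{2,r}$ in cell $(1,c)$ is then $1$ if $c=1$, and $0$ otherwise. This gives exactly the edges of $H$. Isomorphism types of tuples are determined by their pairs, so $\widetilde G\cong H$ as $j$-structures.

Now let $X_0,X_1,\dots$ and $Y_0,Y_1,\dots$ be the runs on $G$ and $H$. All $X_i$ are tame by assumption. We show $Y_i\cong\widetilde{X_i}$ by induction, and have just proved the base case. If the statement holds up to $i$, then the histograms agree up to $i$ by Lemma 8. So the pipeline stops in both runs or applies the same step in both. In the latter case, Lemma 9 gives $Y_{i+1}\cong\widetilde{X_{i+1}}$. Hence all histograms agree. □

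## C Proof for Bounded Degree

We prove Theorem 2. We again assume $s\ge2$. The assumption on $k$ and $j$ then gives $k\ge2s$. Let $E$ be the smallest field of characteristic two with $|E|\ge k^2$, and reset the parameters to
$$b_0=s|E|^k,\qquad b=4kb_0,\qquad M=2db+1,\qquad e=1.$$
The growing parameter is now $q\ge M$, a power of $|E|$. We have $T=T_0$ and $|T|=q^{s^2}$. We keep the Reed-Solomon code $D$ and take $C$ from the next lemma. Lemma 4 remains valid, since its proof holds for every linear code $C$.

### C.1 A Generic Code

**Lemma 10.** *There is a subspace $C\subseteq\mathbb F_q^k$ of dimension $s$ with the following property. If $\delta\in E^k$ and $\delta\odot y\in C$ for some nonzero $y\in C$, then $\delta$ is constant on at least $k-s+1$ positions.*

*Proof.* Call $\delta\in E^k$ *spread* if no value occurs more than $k-s$ times. Sort the positions of a spread vector by value, and pair the $i$-th with the $(i+k-s)$-th for $i\in[s]$. Since $k\ge2s$, this gives $s$ disjoint pairs $\{v_i,w_i\}$ with $\delta_{v_i}\ne\delta_{w_i}$.

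Let $Y$ be an $s\times k$ matrix of indeterminates. Stack $Y$ on $Y\operatorname{diag}(\delta)$ and take the minor on the $2s$ paired positions. This is a nonzero polynomial: giving $Y$ the rows $\mathbf e_{v_i}+\mathbf e_{w_i}$ yields $\prod_i(\delta_{v_i}+\delta_{w_i})$. The product of these minors over all spread $\delta$ has degree at most $2s|E|^k<q$. By the Schwartz-Zippel lemma [13], it is nonzero at some matrix $Y$ over $\mathbb F_q$. Let $C$ be the row space of this matrix.

For every spread $\delta$, the stacked matrix has rank $2s$. So $y\in C$ and $\delta\odot y\in C$ force $y=0$. Spread vectors exist because $|E|\ge k$, so $\dim C=s$. □

### C.2 Free Blocks from Small Orbits

Let $\Gamma$ now be the set $T\times\Phi\times Z$ with the product
$$(t,\varphi,z)(t',\varphi',z')=(t+t',\ \varphi+\varphi',\ z+z'+\langle\varphi,t'\rangle).$$
This group acts on configurations by $(a,\beta)\mapsto(a+t,\beta+\langle\varphi,a\rangle+z)$. We identify $z\in Z$ with $(0,0,z)$.

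**Lemma 11.** *If $\Gamma$ acts on a set with fewer than $|T|$ elements, then every element has a free block.*

*Proof.* Let $K$ be the stabiliser of an element. Let $T'$ be its projection to $T$, let $\Phi'=\{\varphi\mid(0,\varphi,z)\in K\text{ for some }z\}$, and let $Z'=K\cap Z$. These are $\mathbb F_2$-spaces, and dimensions below are over $\mathbb F_2$. From $|K|=|T'||\Phi'||Z'|$ and $[\Gamma:K]<|T|$ we get
$$\dim\Phi-\dim\Phi'<\dim T'.\tag{6}$$
Taking commutators shows that $\langle\varphi,t\rangle\in Z'$ for all $\varphi\in\Phi'$ and $t\in T'$. Let $L$ be the orthogonal complement of $Z'$ in $\mathbb F_2^{k\times M}$, and let $L_E$ be its $E$-span. For a matrix $\lambda$ and $t\in T$, define $\psi_{\lambda,t}\in\Phi^*$ by $\psi_{\lambda,t}(\varphi)=\sum\lambda_{vc}\varphi_{vc}t_{vc}$.

*First, we show that every $\lambda\in L_E$ has a nonzero $t\in T$ with $\psi_{\lambda,t}=0$.* For an $\mathbb F_2$-subspace $W\subseteq T$, let $N(W)$ be the $\mathbb F_2$-span of all $\psi_{\lambda,t}$ with $\lambda\in L$ and $t\in W$. Put $\mu(W)=\dim W-\dim N(W)$. The map $\psi\mapsto\operatorname{Tr}\circ\psi$ is injective, and it sends $N(T')$ to $\mathbb F_2$-linear functionals that vanish on $\Phi'$. By (6), $\mu(T')>0$.

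We have $N(W+W')=N(W)+N(W')$ and $N(W\cap W')\subseteq N(W)\cap N(W')$. Therefore
$$\mu(W+W')+\mu(W\cap W')\ge\mu(W)+\mu(W').$$
So sums of maximisers of $\mu$ are maximisers, and there is a unique largest maximiser $W$. For nonzero $\alpha\in\mathbb F_q$ we have $N(\alpha W)=\alpha N(W)$, so $\alpha W$ is a maximiser too. Hence $W$ and $N(W)$ are $\mathbb F_q$-subspaces. For $\lambda\in L_E$, the linear map $t\mapsto\psi_{\lambda,t}$ thus sends $W$ into the smaller space $N(W)$, and has a nonzero kernel.

*Next, we choose $\lambda$.* For each pair of distinct rows $v,w$, fix a maximal family $\mathcal P_{vw}$ of disjoint pairs of columns $\{c,r\}$ with $[v,w;c,r]\notin Z'$. Choose $\lambda\in L_E$ uniformly at random. Its inner product with a rectangle outside $Z'$ is uniform in $E$. By Markov's inequality, it is orthogonal to more than half of the rectangles given by $\mathcal P_{vw}$ with probability at most $2/|E|$. As $k(k-1)<|E|$, we can fix $\lambda$ such that this happens for no pair $v,w$. Let $t\ne0$ satisfy $\psi_{\lambda,t}=0$.

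*Finally, we find the free block.* Call $P\in E^k$ *frequent* if at least $s$ columns of $\lambda$ equal $P$. Call a column $c$ *rare* if $\lambda_{\cdot c}$ is not frequent. There are at most $b_0$ rare columns. Let $\Delta$ be the $E$-span of all sums $P+P'$ of frequent vectors, and let $y\in C$ be a nonzero column of $t$. Adding the conclusions of Lemma 4 for $P$ and $P'$ gives $(P+P')\odot y\in C$. So $\delta\odot y\in C$ for all $\delta\in\Delta$.

Choose $\delta\in\Delta$ such that $\delta_v=\delta_w$ only if this equality holds throughout $\Delta$. Such a $\delta$ exists, since a random element fails with probability at most $\binom k2/|E|<1$. By Lemma 10, $\delta$ is constant on a set $A$ of at least $k-s+1$ rows. For distinct $v,w\in A$, the value $\lambda_{vc}+\lambda_{wc}$ is then the same for all columns $c$ that are not rare. By the choice of $\lambda$, at least half of the pairs in $\mathcal P_{vw}$ contain a rare column. So $|\mathcal P_{vw}|\le2b_0$.

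Fix $w\in A$, and let $B$ consist of the columns that occur in no $\mathcal P_{vw}$ with $v\in A\setminus\{w\}$. Then $|B|\ge M-b$. By maximality of these families, $[v,w;c,r]\in Z'$ for all $v\in A$ and $c,r\in B$. Every rectangle of $A\times B$ is a sum of two of these. So $(A,B)$ is a free block. □

### C.3 Graphs of Degree Three

We replace the base graph of Definition 3. For every cell $(v,c)$ it has a *row node* $(v,c)$ with the view of row $v$, and a *column node* $(v,c)$ with the view of column $c$. The row nodes of each row form a path in their natural order, and so do the column nodes of each column. The two nodes of a cell are joined by a path called its *connector*.

The first half of the connector starts at the row node. Its views drop the bits $\beta_{vr}$ with $r\ne c$ one at a time. They then replace $a_{v\cdot}$ by its class modulo $W_1,\dots,W_h$ in turn, where
$$0=W_0\subset W_1\subset\dots\subset W_h=\{y\in D\mid y_c=0\}$$
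are $\mathbb F_2$-subspaces, each of index two in the next. The last view is $(a_{vc},\beta_{vc})$. The second half is built in the same way from the column node, using $C$. The last nodes of the two halves are adjacent.

Define $G$ from these views as before. Obtain $H$ by changing the middle of connector $(1,1)$, where we join $(\alpha,\epsilon)$ to $(\alpha,\epsilon+1)$ instead of $(\alpha,\epsilon)$.

*Size and degree.* Adjacent nodes with the same view give perfect matchings. In each half of a connector, a vertex has one neighbour towards the middle and at most two away from it. So both graphs have maximum degree at most three. The number of classes modulo $W_i$ is at most $q^s/2^i$, so both graphs have $O(q^s)$ vertices.

*Symmetry.* Every view is additive, and a view that retains a bit $\beta_{vc}$ also determines $a_{vc}$. Hence $\Gamma$ acts on $G$ by automorphisms, and thus on every structure in a run on $G$.

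*$k$-MWL distinguishes $G$ and $H$.* A solution takes the same view along each row path and each column path. The connectors force the bits of rows and columns to agree, except in cell $(1,1)$ of $H$, where they must differ. As in Lemma 1, $G$ has a solution and $H$ has none.

Deleting the edges of the row paths $2,\dots,k$ turns the base graph into a tree. To every row node $(v,c)$ with $v\ge2$, attach a fresh copy of the row path that leads back to $(v,1)$. Give all copies of the row node $(v,1)$ the mark $v-1$. Since row paths give perfect matchings, this tree maps into a marked copy of a graph exactly if the marked vertices extend to a solution. We conclude as in Lemma 1.

*Small pipelines do not distinguish $G$ and $H$.* The proof of $\widetilde G\cong H$ in Appendix B.3 still applies, with the first halves of connectors treated as part of their rows and the second halves as part of their columns. Adjacency can then only change in the middle of the connectors $(1,c)$, and it changes exactly for $c=1$. So Lemma 3 holds for these graphs. By Lemma 11, a pipeline that distinguishes them builds a structure with at least $q^{s^2}$ vertices.

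Consecutive admissible values of $q$ differ by the constant factor $|E|$. Hence the size is $\Omega(n^s)$, which proves Theorem 2. □
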